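# Smooth Handovers via a Dimension-Free Prophet Inequality for Gauss–Markov Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A handover (HO) controller must associate users with cells before it knows how their channels will evolve. This paper bounds the cost of that ignorance. The loss of a controller is its HO cost plus its utility shortfall against the best association of each slot. We assume that log-rates fluctuate around known, arbitrarily varying means as independent, identically distributed Gauss–Markov processes with a correlation time of $L$ slots, and that HO costs differ by at most a factor $\kappa$. We prove that some controller using only past measurements has expected loss at most $O(\kappa\log 2L)$ times that of an oracle that knows the entire future, plus an additive term. The factor is independent of the numbers of users and cells and of the horizon. The additive term decays exponentially in the squared ratio of HO cost to one-slot channel fluctuation. The result holds for every set of binary decisions and every coupling among them, with no concavity assumption. The controller is explicit, but is not claimed to run in polynomial time. Without the channel assumption, the factor must grow polynomially with the number of users.

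## I. Introduction

**Motivation.** Assigning user equipments (UEs) to base stations (BSs) trades throughput against the interruptions that HOs cause. Whether an HO pays off depends on how long the target cell stays attractive, so one line of work equips the controller with a channel forecaster [2]. Kalntis et al. [1] dispense with forecasts. They treat association as smoothed online learning and compare their controller with an oracle that knows all future channels. Their regret bound is $O(\sqrt{T(1+P_T)})$ plus a rounding term linear in the horizon $T$, where $P_T$ measures the oracle's HOs.

In a live network the oracle never stops handing over. Then $P_T$ is proportional to $T$, and such a bound is linear even without rounding. The question that separates the two approaches therefore remains: *how much better can a controller do with perfect forecasts, and does this advantage grow with the network?*

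There is reason to expect that it grows. UEs interact through cell loads, one HO can trigger a chain of others, and the oracle chooses among exponentially many associations. We show that for general channels the advantage does grow polynomially. For Gauss–Markov fluctuations, the usual model of shadowing [3], it is bounded by a factor independent of the network size, up to an explicit additive term.

**Methods & Contributions.** We prove a prophet inequality, that is, a comparison in expectation between an online and a clairvoyant decision maker who face a known distribution [4]. The starting point is a feature of the problem in [1]. With logarithmic utility, the squared distance $\|x-x'\|^2$ between two associations measures both the number of HOs that separate them and the variance of their utility difference.

From this we derive that a good oracle's decisions, viewed at a suitable resolution, carry little information about the future. The controller can then sample this information itself. It distorts the measured channels slightly so that they agree with the sample, and imitates the oracle on the distorted channels. The distortion is undone on a hierarchy of $O(\log 2L)$ time scales.

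The contributions are the following.

- For known Gauss–Markov rewards on any subset of $\{0,1\}^n$, we convert every clairvoyant policy into one that sees only the past. The expected loss grows by a factor $O(\log 2L)$ and an additive term for not observing the current slot (Theorem 1).
- We apply this to the integer association problem of [1], with heterogeneous HO delays (Corollary 1). We also treat unknown mobility and correlated shadowing.
- We show that knowing the channel distribution is not enough by itself. For a suitable non-Gaussian distribution with $I$ UEs, every controller loses a factor $\Omega(I^{1/4}/\log I)$ (Theorem 2).

## II. Background & Related Work

**Smoothed Online Learning.** Dynamic regret with switching costs is studied in [5], and recently in [6], [7]. These guarantees are additive and depend on the variation of the benchmark. Multiplicative guarantees belong to the theory of metrical task systems [8]. On $N$ states the randomized competitive ratio is $O(\log^2N)$ [9], and it is $\Omega(\log N)$ in every metric [10]. With $I$ UEs and $J$ BSs, $\log N=I\log J$. Convexity does not remove the dependence on dimension [11], [12]. Dimension-free ratios are known when costs grow quickly away from their minimizers [13], which fails for associations whenever two cells are nearly tied.

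**Stochastic Inputs.** The closest results we know are the following. Schäfer and Sivadasan [14] perturb task costs independently and obtain ratios that depend on the state graph. Coester and Umenberger [15] perturb request locations in server problems. Chen et al. [16] and Bhuyan et al. [17] analyze stochastic models with quadratic tracking costs. Task systems with Markovian inputs are studied in [18]. To our knowledge, no earlier bound against the clairvoyant optimum has a dimension-free factor for arbitrary binary decision sets and couplings.

**Techniques.** We rely on Talagrand's transport inequality [19] and the I-MMSE formula [20]. Lemma 1 is a localized form of the principle that Gaussian width controls information. That principle underlies recent proofs of Sudakov minoration and the majorizing measure theorem [21]–[23]. Our proof of Lemma 1(a) follows the infimal-convolution route [24] to Vitale's inequality [25]. Bounding the value of information by causal transport appears in [26]. Sampling an optimal action from its posterior is Thompson sampling [27], and averaging over shifted windows is used in [28]. The main new steps are the contraction across time scales (Lemma 2) and the multiscale replay (Lemma 3).

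## III. System Model & Problem Statement

There are $I$ UEs, $J$ BSs and slots $t=1,\dots,T$. An association is a vector $x\in\{0,1\}^{IJ}$ with $\sum_jx_{ij}=1$ for each $i$. Its loads are $y_j=\sum_ix_{ij}$. The initial association $x_0$ is fixed. As in [1], UE $i$ served by BS $j$ in slot $t$ receives the rate

$$r_i(t)=c_{ij}(t)\,\big(1-d_i(t)\big)/y_j(t).$$

Here $c_{ij}(t)$ is the link's peak rate, and $d_i(t)$ is the fraction of the slot lost to an HO, which is zero if there is none. The network solves

$$\mathbb P:\qquad \max_{x_1,\dots,x_T}\ \sum_{t}\sum_i\log r_i(t).$$

Logarithms are natural. The delay of an HO may depend on the UE, the source BS and the target BS. We assume only that each HO cost $-\log(1-d_i(t))$ lies in $[2\gamma,2\kappa\gamma]$, for some $\gamma>0$ and $\kappa\ge1$. We keep these costs additive over UEs, as they are in $\mathbb P$, rather than using the Euclidean surrogate of [1].

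The channel model is

$$\log c_{ij}(t)=\mu_{ij}(t)+z_{t,ij},\qquad z_t=\alpha z_{t-1}+\sigma\xi_t,\qquad z_0=0, \tag{1}$$

where $\alpha\in[0,1]$, $\sigma>0$, and the innovations $\xi_t$ are independent standard Gaussian vectors. The means $\mu_{ij}(t)$ represent path loss. They are arbitrary and known, and they absorb any observed initial shadowing. Model (1) corresponds to log-normal shadowing when the log-rate is treated as affine in the signal level in dB. The correlation time is

$$L=\min\{T,\lfloor 1/(1-\alpha)\rfloor\},$$

with $L=T$ if $\alpha=1$.

A controller is *blind* if $x_t$ depends only on $\xi_1,\dots,\xi_{t-1}$ and on independent randomness. As in [1], it does not see the current slot.

## IV. Algorithm Design and Analysis

**Reformulation & Benchmark.** The objective of $\mathbb P$ is $\sum_tg_t(x_t)$ minus the HO costs, where

$$g_t(x)=b_t(x)+\langle z_t,x\rangle,\qquad b_t(x)=\langle\mu(t),x\rangle-\sum_jy_j\log y_j .$$

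Maximizing it is equivalent to minimizing the *loss*, defined as the HO costs plus $\sum_t(\max_xg_t(x)-g_t(x_t))$. The loss does not depend on the unit of rate. Let $\mathrm{OPT}$ be the expected loss of the oracle that solves $\mathbb P$ in hindsight.

From now on, $\mathcal X$ is **any** subset of $\{0,1\}^n$ containing $x_0$, and $b_t:\mathcal X\to\mathbb R$ are **any** known functions. A *benchmark* is a random sequence $u=(u_1,\dots,u_T)$ in $\mathcal X$ that may depend on all the innovations. With $u_0=x_0$, define

$$S(u)=\sum_t\mathbb E\big[\max_xg_t(x)-g_t(u_t)\big],\qquad H(u)=\sum_t\mathbb E\|u_t-u_{t-1}\|^2,$$

and $\mathcal L(u)=S(u)+\gamma H(u)$. For associations, $H$ is twice the expected number of HOs, so the expected loss lies between $\mathcal L$ and $\kappa\mathcal L$.

Fix a benchmark, write $S=S(u)$ and $H=H(u)$, and set $u_t=x_0$ for $t\le0$. Dividing $b_t$ and $\gamma$ by $\sigma$, **we take $\sigma=1$ in the algorithm and in Lemmas 1–4**.

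We write $\mathcal N(v)$ for the centered Gaussian law on $\mathbb R^n$ with independent coordinates of variance $v$, and $\mathrm{MI}$ for mutual information. The $\sigma$-field $\mathcal F_s$ is generated by $\xi_1,\dots,\xi_s$ and is trivial for $s\le0$. The letter $C$ denotes absolute constants.

**Online Algorithm.** Let $\Lambda=32$ and $K=\lfloor\log_\Lambda L\rfloor$. For each level $k=0,\dots,K$, put

$$\tau_k=\Lambda^k,\qquad \lambda_k=\gamma/\tau_k,\qquad v_k=\sum_{j=0}^{\tau_k-1}\alpha^{2j}.$$

A *hint* is a noisy view of the benchmark. Each hint comes with an estimate:

$$Y_{k,s}=2\lambda_ku_s+N_{k,s},\qquad \hat u_{k,s}=\mathbb E[u_s\mid\mathcal F_s,Y_{k,s}],$$

where the $N_{k,s}\sim\mathcal N(v_k)$ are independent of each other and of $(\xi,u)$. We call the joint law of $(\xi,u,Y)$ the *reference law*. The controller knows this law, but it never observes an actual hint or benchmark decision.

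Draw an offset $\theta$ uniformly from $\{0,\dots,\tau_K-1\}$. A *window* of level $k$ is an integer interval $w=(s,s+\tau_k]$ that meets $[1,T]$ and has $s\equiv\theta\pmod{\tau_k}$. Write $s(w)=s$ and $a(w)=s-\tau_k$, and attach to $w$ the hint $Y_w=Y_{k,a(w)}$. Let $\mathcal V_t$ consist of all level-$K$ windows with $s(w)<t$, together with the lower-level windows that contain $t$.

The *script* of slot $t$ is the following list of reference variables. Begin with $\xi_1,\dots,\xi_{t-1},u_t$. For each $w\in\mathcal V_t$, insert $Y_w$ just after $\xi_{s(w)}$, or at the front if $s(w)\le0$. Hints in the same position are ordered by decreasing level.

For a law $\nu$ on $\mathbb R^n$, let $\mathsf T_\nu$ be the Knothe–Rosenblatt map from $\mathcal N(1)$ to $\nu$. It generates the coordinates in order by matching conditional quantiles.

> **Algorithm 1: Replay with Sampled Hints (RSH)**
>
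> 1. Draw $\theta$. Draw an independent $\mathcal N(1)$ seed for every $Y_w$ and every $u_t$. The seed of $\xi_r$ is the measured innovation $\xi_r$ itself.
> 2. In slot $t$, go through the script of slot $t$ in order. Give each variable the *virtual value* $\mathsf T_\nu(\text{its seed})$, where $\nu$ is its reference law conditional on its predecessors taking their virtual values.
> 3. Implement the virtual value of $u_t$ as $x_t$.

RSH is blind and its decisions lie in $\mathcal X$. A sampled hint bends the later innovations so that they agree with it. When a window below level $K$ ends, its hint leaves the script and its measurements are replayed without it. At level $K$, mean reversion or the end of the horizon limits the distortion.

**Performance Analysis.** All proofs are in the appendix. Put

$$\phi_t(z)=\max_{x\in\mathcal X}\{b_t(x)+\langle z,x\rangle\},\qquad \Gamma_t(x,z)=\phi_t(z)-b_t(x)-\langle z,x\rangle\ge0 .$$

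The central quantity measures how cheaply $u_s$ can be repaired when the next $\tau_k$ slots are redrawn. For $1\le s\le T-\tau_k$, it is

$$\Phi_k(s)=\mathbb E\min_{x\in\mathcal X}\Big\{\Gamma_{s+\tau_k}\big(x,\alpha^{\tau_k}z_s+N\big)+\lambda_k\|x-u_s\|^2\Big\}, \tag{2}$$

with $N\sim\mathcal N(v_k)$ independent of $(\xi,u)$. Set $\Phi_k(s)=0$ for $s\le0$, and $\bar\Phi_k=\sum_{s\le T-\tau_k}\Phi_k(s)$.

If this repair is cheap, a hint locates $u_s$ accurately while revealing little.

*Lemma 1.* For $s\le T-\tau_k$:

- (a) $\mathrm{MI}(u_s;Y_{k,s}\mid\mathcal F_s)\le2\lambda_k\Phi_k(s)/v_k$.
- (b) $\mathbb E\|u_s-\hat u_{k,s}\|^2\le\Phi_k(s)/\lambda_k$.
- (c) For real numbers $\beta_r$ indexed by $\max\{s,0\}<r\le T$,
$$\mathbb E\Big\langle\sum_r\beta_r\xi_r,\ \hat u_{k,s}\Big\rangle\le2\|\beta\|_2\,\Phi_k(s)/\sqrt{v_k}.$$

The benchmark is tailored to the true future, so it might be expensive to repair for a redrawn one. The next lemma bounds this expense. The idea is that the information in one hint must be shared among many consecutive future intervals. Let

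$$Q=\sum_t\mathbb E\langle\xi_t,u_t\rangle$$

be what the benchmark earns from the current innovation.

*Lemma 2.* We have $\bar\Phi_0\le S+Q+\gamma H$ and, for $1\le k\le K$,

$$\bar\Phi_k\le\tfrac12\bar\Phi_{k-1}+C(S+\gamma H).$$

*Lemma 3.* The decisions of RSH satisfy

$$\mathcal L(x)\le S+Q+C\sum_{k=0}^K\big(\bar\Phi_k+\gamma H\big).$$

It remains to bound $Q$. Let $W=\mathbb E\max_{x\in\mathcal X}\langle\xi_1,x\rangle$.

*Lemma 4.* We have $Q\le S+CTW/\sqrt L$. Also, for every $\vartheta>0$,

$$Q\le S+6\vartheta H+3nTe^{-\vartheta^2/2}.$$

Restoring $\sigma$ gives the main result.

***Theorem 1.*** *There is an absolute constant $C$ with the following property. Let $\mathcal X\subseteq\{0,1\}^n$ and the known functions $b_t$ be arbitrary, let $z_t$ follow (1), and let $\gamma>0$. For every benchmark $u$, the blind controller RSH satisfies*

$$\mathcal L(x)\le C\log(2L)\,\mathcal L(u)+C\sigma T\min\Big\{ne^{-\gamma^2/(2\sigma^2)},\ \frac W{\sqrt L}\Big\}. \tag{3}$$

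*If $H=H(u)>0$, the last term can be replaced by $C\sigma H\sqrt{\log(enT/H)}$.*

***Corollary 1.*** *For problem $\mathbb P$ under (1), some blind controller has expected loss*

$$\mathrm{ALG}\le C\kappa\Big[\log(2L)\,\mathrm{OPT}+\sigma IT\min\Big\{Je^{-\gamma^2/(2\sigma^2)},\sqrt{\tfrac{\log J}{L}}\Big\}\Big].$$

*If the oracle makes $IT/\bar\tau>0$ HOs in expectation, the same controller also satisfies*

$$\mathrm{ALG}\le C\kappa\Big[\log(2L)+\frac\sigma\gamma\sqrt{\log(2J\bar\tau)}\Big]\,\mathrm{OPT}.$$

Here $\bar\tau$ is the average number of slots per HO of a UE. Thus the ratio is $O(\kappa\log2L)$, with no additive term, once an HO costs a few standard deviations of one slot's fluctuation: $\gamma\ge\sigma\sqrt{\log(2J\bar\tau)}$ suffices.

The assumption on the channels cannot simply be dropped.

***Theorem 2.*** *There is an absolute $c>0$ such that, for every $\gamma>0$ and infinitely many $I$, some instance of $\mathbb P$ has the following properties. It has $J\le I$, $\kappa=1$, $T\le I\lceil\gamma I^2\rceil$, and random log-rates in $[-1,\log I]$ with a known law. Its oracle has $\mathrm{OPT}\le4\gamma I$. Every online controller, even one that sees the current slot's rates, has expected loss at least $c\gamma I^{5/4}/\log I$.*

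**Discussion.** Under (1), load coupling cannot make the factor in (3) grow with the network. Since $\mathcal X$ and $b_t$ are arbitrary, the same holds with hard cell capacities, multi-connectivity or cell activation costs. It also holds for matchings, paths and other combinatorial decisions.

Some additive term is necessary in (3). Take one UE, two cells with equal means, and $\alpha=0$. Every blind controller loses at least $\sigma T/\sqrt\pi$, while $\mathrm{OPT}\to0$ as $\gamma\to0$.

The theorem bounds the value of information and does not address computation. RSH samples from conditional laws of the benchmark, which may be hard. Even the offline multistage matching problem is hard to approximate [29]. The constants in our proof are large, and we do not know whether the factor $\log(2L)$ is necessary.

## V. Extensions

**Unknown Mobility.** Let $(b_t)$ be any random process independent of $\xi$, with $b_t$ revealed at the start of slot $t$. Let $u_t$ be a function of $b_1,\dots,b_t$ and of *all* the innovations. This benchmark has a perfect shadowing forecaster but no mobility forecaster. Then (3) still holds.

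To see this, condition on the whole process $(b_t)$, apply Theorem 1, and average. In slot $t$, RSH uses only the conditional law of $(\xi,u_1,\dots,u_t)$. That law depends only on $b_1,\dots,b_t$, so the controller needs no mobility forecast either.

**Correlated Shadowing.** Let $z_t=\alpha z_{t-1}+\sigma B\xi_t$, where the singular values of $B$ lie in $[\rho,1]$ with $\rho>0$. Then (3) holds with its right side multiplied by $\rho^{-2}$.

Run RSH on the set $B^{\top}\mathcal X$, keeping $H$ and the numbers $h_t$ of the appendix in the original coordinates. Lemmas 1–3 use the binary structure only through inequality (5), which remains true because $B^\top$ is a contraction. Lemma 4 remains true because the coordinates of $B\xi_1$ have variance at most one, and $\mathbb E\max_x\langle B\xi_1,x\rangle\le W$ by Jensen's inequality. The resulting bound controls $S(x)+\gamma\rho^2H(x)$.

**Separate Guarantees.** Throughput and HOs need not be combined into one objective. Suppose $H(u)>0$, and put $\ell=\log(2L)$ and $\mathcal E=\sigma TW/\sqrt L$. Applying (3) with $\gamma=(S(u)+\mathcal E/\ell)/H(u)$ gives one blind controller with both

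$$H(x)\le2C\ell\,H(u)\qquad\text{and}\qquad S(x)\le2C\big(\ell\,S(u)+\mathcal E\big).$$

## VI. Conclusions

For general channels, the advantage of a clairvoyant HO controller can grow polynomially with the number of users. For known Gauss–Markov channels and comparable HO costs, it is at most logarithmic in the correlation time, apart from the cost of not seeing the current slot. Two questions remain open: whether the logarithm can be removed, and for which utilities the guarantee can be attained in polynomial time.

## Appendix

**Preliminaries.** We use two published facts.

- **(T)** [19]. For $N\sim\mathcal N(1)$, we have $\mathbb E\|\mathsf T_\nu(N)-N\|^2\le2\,\mathrm{KL}(\nu\,\|\,\mathcal N(1))$. This is Talagrand's one-dimensional inequality applied coordinate by coordinate. By scaling, $\nu$ can be coupled with $\mathcal N(v)$ at mean squared distance at most $2v\,\mathrm{KL}(\nu\,\|\,\mathcal N(v))$.
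- **(M)** [20]. If $Y=cU+N$ with $U$ finitely valued and $N\sim\mathcal N(v)$ independent of $U$, then $\mathbb E\|U-\mathbb E[U|Y]\|^2\le2v\,\mathrm{MI}(U;Y)/c^2$. Indeed, $\mathrm{MI}(U;Y)$ is half the integral of the minimum mean squared error over signal-to-noise ratios in $[0,c^2/v]$, and that error is nonincreasing.

We often use $|\langle p,q\rangle|\le\lambda\|p\|^2+\|q\|^2/(4\lambda)$.

The definition of $L$ gives $\alpha^j\ge1/e$ for $0\le j<L$. It also gives either $L=T$ or $1/(1-\alpha)\le2L$. Hence

$$e^{-2}\tau_k\le v_k\le\tau_k,\qquad v_k\le\Lambda v_{k-1},\qquad\sum_{j<T}\alpha^j\le2L,\qquad\sum_{j<T}j\alpha^j\le4L^2. \tag{4}$$

Let $S_t$, $Q_t$ and $h_t$ be the slot-$t$ terms of $S$, $Q$ and $H$. Put $h_t=0$ outside $[1,T]$, and $h(s,t]=\sum_{s<r\le t}h_r$. Squared distance on $\{0,1\}^n$ is Hamming distance, so

$$\mathbb E\|u_t-u_s\|^2\le h(s,t]\qquad(s\le t\le T). \tag{5}$$

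Finally, let $Z\sim\mathcal N(1)$ be independent of $\mathcal F_{t-1}$, but possibly dependent on $u_t$. Since $\alpha z_{t-1}+Z$ has the law of $z_t$,

$$0\le\mathbb E\,\Gamma_t(u_t,\alpha z_{t-1}+Z)=S_t+Q_t-\mathbb E\langle Z,u_t\rangle. \tag{6}$$

Taking $Z$ independent of everything shows that $S_t+Q_t\ge0$.

**Proof of Lemma 1.** For $s\le0$, the vector $u_s$ is constant and the claims are trivial. Otherwise we condition on $\mathcal F_s$. All three bounds are linear in $\Phi_k(s)$, so it suffices to prove their conditional versions.

Drop the indices, and write $U=u_s$ and $Y=2\lambda U+N$. Put

$$b(x)=b_{s+\tau}(x)+\langle\alpha^\tau z_s,x\rangle,\qquad\phi(y)=\max_x\{b(x)+\langle y,x\rangle\}.$$

Definition (2) becomes

$$\mathbb E\max_x\{b(x)+\langle N,x\rangle-\lambda\|x-U\|^2\}=\mathbb E\phi(N)-\Phi. \tag{7}$$

(a) Let $\psi(y)=\max_x\{b(x)+\langle y,x\rangle-\lambda\|x\|^2\}$. Completing the square and using (7) gives

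$$\mathbb E\psi(Y)=\mathbb E\phi(N)-\Phi+\lambda\mathbb E\|U\|^2.$$

For all $y$ and $y'$, we have $\psi(y)\le\phi(y')+\|y-y'\|^2/(4\lambda)$. Moreover,

$$\mathrm{KL}(\mathrm{law}(Y)\,\|\,\mathcal N(v))=2\lambda^2\mathbb E\|U\|^2/v-\mathrm{MI}(U;Y).$$

Coupling $Y$ with a Gaussian by (T) therefore gives

$$\mathbb E\psi(Y)\le\mathbb E\phi(N)+\lambda\mathbb E\|U\|^2-\frac v{2\lambda}\mathrm{MI}(U;Y).$$

Comparing with the exact value of $\mathbb E\psi(Y)$ proves (a).

(b) Apply (M) with $c=2\lambda$, and then (a).

(c) Assume $\beta\ne0$ and put $Z=\sqrt v\sum_r\beta_r\xi_r/\|\beta\|_2$, which has law $\mathcal N(v)$. Draw $U'$ from the law of $U$ given $Y$, using fresh randomness. Then $U'$ has the law of $U$, and $\mathbb E\langle Z,\hat u\rangle=\mathbb E\langle Z,U'\rangle$.

The sequence $Z,U,Y,U'$ is a Markov chain, so $\mathrm{MI}(Z;U')\le\mathrm{MI}(U;Y)$. Apply (T) conditionally on $U'$. This yields $N'\sim\mathcal N(v)$, independent of $U'$, with

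$$\mathbb E\|Z-N'\|^2\le2v\,\mathrm{MI}(Z;U')\le4\lambda\Phi.$$

For every $x\in\mathcal X$,

$$\phi(Z)\ge b(x)+\langle N',x\rangle-\lambda\|x-U'\|^2+\langle Z-N',U'\rangle-\frac{\|Z-N'\|^2}{4\lambda}.$$

Maximize over $x$ and take expectations. Since $(U',N')$ has the law of $(U,N)$, equation (7) gives $0\ge-\Phi+\mathbb E\langle Z,U'\rangle-\Phi$. Rescaling proves (c). ∎

**Proof of Lemma 2.** For $k=0$, take $x=u_{s+1}$ in (2). By (5) and (6),

$$\Phi_0(s)\le S_{s+1}+Q_{s+1}+\gamma h_{s+1}.$$

Summing and using $S_1+Q_1\ge0$ proves the first claim.

Now let $k\ge1$. Write $\tau,\lambda,v$ for the parameters of level $k$, and $\lambda',v'$ for those of level $k-1$. Put $m=2^{14}$. Fix an integer $a\le T-\tau$, and let

$$Y=Y_{k-1,a},\qquad\hat u=\hat u_{k-1,a},\qquad\Phi'=\Phi_{k-1}(a).$$

Consider the times

$$\mathcal S_a=\{a,a+\tau,\dots,a+(m-1)\tau\}\cap[1,T-\tau].$$

By Lemma 1(b) and (5), for $a\le r\le\min\{T,a+m\tau\}$,

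$$\mathbb E\|u_r-\hat u\|^2\le R:=2\Phi'/\lambda'+2h(a,a+m\tau]. \tag{8}$$

*Step 1: one time $s\in\mathcal S_a$.* Let $Z_s=z_{s+\tau}-\alpha^\tau z_s$. It has law $\mathcal N(v)$ and is independent of $\mathcal F_s$. Put $\iota_s=\mathrm{MI}(Z_s;Y\mid\mathcal F_s)$, and let $\mathcal G$ be generated by $\mathcal F_s$ and $Y$. Note that $\hat u$ is $\mathcal G$-measurable.

Take $N\sim\mathcal N(v)$ independent of $(\xi,u,Y)$. By (T), transform $N$ into a vector $Z'$ that has the conditional law of $Z_s$ given $\mathcal G$, with

$$\mathbb E\|Z'-N\|^2\le2v\iota_s.$$

Then draw $u'$ from the law of $u_{s+\tau}$ given $\mathcal G$ and $Z_s=Z'$. Given $\mathcal G$, the pair $(Z',u')$ has the law of $(Z_s,u_{s+\tau})$.

Both $\alpha^\tau z_s+N$ and $\alpha^\tau z_s+Z'$ have the law of $z_{s+\tau}$. Therefore

$$\begin{aligned}\mathbb E\,\Gamma_{s+\tau}(u',\alpha^\tau z_s+N)&=S_{s+\tau}+\mathbb E\langle Z'-N,u'\rangle\\&=S_{s+\tau}+\mathbb E\langle Z_s,\hat u\rangle+\mathbb E\langle Z'-N,u'-\hat u\rangle\\&\le S_{s+\tau}+\mathbb E\langle Z_s,\hat u\rangle+\frac{v\iota_s}{2\lambda}+\lambda R.\end{aligned}$$

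Also $\mathbb E\|u'-u_s\|^2\le4R$ by (8). Taking $x=u'$ in (2) gives

$$\Phi_k(s)\le S_{s+\tau}+\mathbb E\langle Z_s,\hat u\rangle+\frac{v\iota_s}{2\lambda}+5\lambda R. \tag{9}$$

*Step 2: sum over $\mathcal S_a$.* The vectors $Z_s$ involve disjoint sets of innovations, all later than $a$. By Lemma 1(c) and (4),

$$\sum_s\mathbb E\langle Z_s,\hat u\rangle\le2\sqrt{mv/v'}\,\Phi'\le2\sqrt{m\Lambda}\,\Phi'.$$

The chain rule and data processing give

$$\sum_s\iota_s\le\mathrm{MI}(\xi;Y\mid\mathcal F_a)\le\mathrm{MI}(u_a;Y\mid\mathcal F_a).$$

By Lemma 1(a), it follows that

$$\frac v{2\lambda}\sum_s\iota_s\le\frac{v\lambda'}{v'\lambda}\Phi'\le\Lambda^2\Phi'.$$

Thus (9) yields

$$\sum_{s\in\mathcal S_a}\big(\Phi_k(s)-S_{s+\tau}\big)\le\Big(2\sqrt{m\Lambda}+\Lambda^2+\frac{10m}\Lambda\Big)\Phi_{k-1}(a)+\frac{10m\gamma}\tau h(a,a+m\tau].$$

*Step 3: sum over $a$.* Each $s\in[1,T-\tau]$ belongs to exactly $m$ of the sets $\mathcal S_a$, and $\sum_ah(a,a+m\tau]\le m\tau H$. Dividing by $m$,

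$$\bar\Phi_k\le S+\Big(2\sqrt{\Lambda/m}+\frac{\Lambda^2}m+\frac{10}\Lambda\Big)\bar\Phi_{k-1}+10m\gamma H.$$

The coefficient of $\bar\Phi_{k-1}$ is less than $0.089+0.063+0.313<1/2$. ∎

**Proof of Lemma 3.** Fix $\theta$. For a window $w$ of level $k$, write $\hat u_w=\hat u_{k,a(w)}$ and $\Phi_w=\Phi_k(a(w))$. Lemma 1 applies because $a(w)\le T-\tau_k$. Let

$$A_k=\tau_k\sum_{w\text{ of level }k}\Phi_w.$$

Since $\theta$ is uniform modulo $\tau_k$, we have $\mathbb E_\theta A_k\le\bar\Phi_k$. It therefore suffices to prove the lemma for fixed $\theta$, with $A_k$ in place of $\bar\Phi_k$.

The construction has two properties.

- **(P1)** In each slot, the virtual values jointly have the reference law of the script. This holds because their seeds are independent standard Gaussians.
- **(P2)** The part of the script up to $Y_w$ is the same for all $t$ with $w\in\mathcal V_t$. It consists of $\xi_1,\dots,\xi_{s(w)}$, the hints of $w$ and of the windows containing $w$, and the hints of earlier level-$K$ windows.

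The estimate $\hat u_w$ is a function of this part of the script. By (P2), its virtual value $\tilde u_w$ is the same in all these slots, and is independent of the measured $\xi_r$ for $r>s(w)$. By (P1), Lemma 1(b) and (5), every $w\in\mathcal V_t$ of level $k$ satisfies

$$\mathbb E\|x_t-\tilde u_w\|^2=\mathbb E\|u_t-\hat u_w\|^2\le2\Phi_w/\lambda_k+2h(a(w),t]. \tag{10}$$

For $1\le r<t$, let $w(r,t)$ be the smallest window in $\mathcal V_t$ that contains $r$.

*Step 1: handovers.* Slot 1 costs at most $\gamma h_1$, because $x_1$ has the law of $u_1$. For $t\ge2$, the window $w=w(t-1,t)$ belongs to both $\mathcal V_{t-1}$ and $\mathcal V_t$. If its level is $k$, then $t\le a(w)+3\tau_k$. Applying (10) twice gives

$$\gamma\,\mathbb E\|x_t-x_{t-1}\|^2\le8\tau_k\Phi_w+8\gamma\,h(a(w),a(w)+3\tau_k].$$

Each window is used at most $\Lambda$ times. Indeed, if $k\ge1$ then $t-1$ must end one of its $\Lambda$ subwindows, and if $k=0$ the window has a single slot. At each level, the intervals $(a(w),a(w)+3\tau_k]$ cover any slot at most three times. Hence

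$$\gamma H(x)\le C\sum_k(A_k+\gamma H). \tag{11}$$

*Step 2: an information budget.* In the reference law, let $\mathcal Y_k(r)$ collect the hints of all windows that have level at least $k$ and $s(w)<r$. Put

$$e_k(r)=\mathrm{MI}(\xi_r;\mathcal Y_k(r)\mid\mathcal F_{r-1}),\qquad P_r=\mathrm{MI}(\omega;\mathcal Y_k(r)\mid\mathcal F_r),$$

where $\omega=(\xi,u)$. By convention $\mathcal Y_k(0)$ is empty and $P_0=0$. Hints are independent given $\omega$, so

$$e_k(r)+P_r=\mathrm{MI}(\omega;\mathcal Y_k(r)\mid\mathcal F_{r-1})\le P_{r-1}+\sum_w\mathrm{MI}(\omega;Y_w\mid\mathcal F_{r-1}).$$

The sum runs over the hints in $\mathcal Y_k(r)$ that are not in $\mathcal Y_k(r-1)$. Since the innovations are part of $\omega$, the chain rule bounds each summand by

$$\mathrm{MI}(\omega;Y_w\mid\mathcal F_{a(w)})=\mathrm{MI}(u_{a(w)};Y_w\mid\mathcal F_{a(w)}).$$

Telescoping, and using Lemma 1(a) and (4), we obtain

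$$\sum_re_k(r)\le C\gamma\sum_{l\ge k}A_l/\tau_l^3. \tag{12}$$

*Step 3: utility.* Let $\tilde\xi_r^{\,t}$ be the virtual value of $\xi_r$ in slot $t$. By (P1), and because $x_t$ is independent of $\xi_t$,

$$S(x)=S+Q+\sum_{1\le r<t\le T}\alpha^{t-r}\,\mathbb E\langle\tilde\xi_r^{\,t}-\xi_r,x_t\rangle. \tag{13}$$

Fix $r<t$, and let $w=w(r,t)$ have level $k$. Any window of $\mathcal V_t$ below level $K$ that starts before $r$ also contains $r$. So every hint that precedes $\xi_r$ in the script belongs to $\mathcal Y_k(r)$. By (T) and (P1),

$$\mathbb E\|\tilde\xi_r^{\,t}-\xi_r\|^2\le2e_k(r).$$

By (P1) and (P2), $\mathbb E\langle\tilde\xi_r^{\,t}-\xi_r,\tilde u_w\rangle$ equals the reference expectation $\mathbb E\langle\xi_r,\hat u_w\rangle$. Splitting $x_t=\tilde u_w+(x_t-\tilde u_w)$ gives

$$\mathbb E\langle\tilde\xi_r^{\,t}-\xi_r,x_t\rangle\le\mathbb E\langle\xi_r,\hat u_w\rangle+\frac{\lambda_k}{\tau_k}\mathbb E\|x_t-\tilde u_w\|^2+\frac{\tau_k}{2\lambda_k}e_k(r). \tag{14}$$

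We sum (14), with weights $\alpha^{t-r}$, over the pairs for which $w(r,t)$ has level $k$. These weights are at most $\pi_k(t-r)$, where $\pi_k(j)=\mathbf 1\{j\le\tau_k\}$ for $k<K$ and $\pi_K(j)=\alpha^j\mathbf 1\{j<T\}$. By (4) and $L<\Lambda\tau_K$,

$$\sum_{j\ge1}\pi_k(j)\le C\tau_k,\qquad\sum_{j\ge1}j\,\pi_k(j)\le C\tau_k^2.$$

The three terms of (14) contribute as follows.

- *First term.* Fix $w$. The coefficients $\beta_r=\sum_{t:\,w(r,t)=w}\alpha^{t-r}$ vanish outside $w$ and are at most $C\tau_k$. Hence $\|\beta\|_2\le C\tau_k^{3/2}$, and Lemma 1(c) bounds the contribution of $w$ by $C\tau_k\Phi_w$. The total is at most $CA_k$.

- *Second term.* Use (10) and $a(w)\ge r-2\tau_k$. The total is at most
$$CA_k+\frac{2\gamma}{\tau_k^2}\sum_{j\ge1}\pi_k(j)\sum_rh(r-2\tau_k,r+j].$$
The inner sum is at most $(j+2\tau_k)H$, so this is at most $C(A_k+\gamma H)$.

- *Third term.* By (12), the total is at most
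$$\frac{C\tau_k^3}\gamma\sum_re_k(r)\le C\sum_{l\ge k}\Lambda^{-3(l-k)}A_l.$$

Summing over $k$ in (13) gives $S(x)\le S+Q+C\sum_k(A_k+\gamma H)$. Adding (11) completes the proof. ∎

**Proof of Lemma 4.** Testing $u_t$ in the definition of $\phi_t(z_t+\xi_t)$ gives

$$Q_t\le S_t+\mathbb E\phi_t(z_t+\xi_t)-\mathbb E\phi_t(z_t).$$

The two arguments have laws $\mathcal N(V_t+3)$ and $\mathcal N(V_t)$, where

$$V_t=\sum_{j<t}\alpha^{2j}\ge e^{-2}\min\{t,L\}.$$

Represent both as multiples of one standard Gaussian vector. The difference of expectations is then at most $(\sqrt{V_t+3}-\sqrt{V_t})W\le3W/(2\sqrt{V_t})$. Summing over $t$ and using $L\le T$ proves the first bound.

For the second bound, put $\eta=ne^{-\vartheta^2/2}$. If $\delta\in\{-1,0,1\}$, then $|\zeta\delta|\le\vartheta\delta^2+(|\zeta|-\vartheta)^+$ for every real $\zeta$. For standard normal $\zeta$, the last term has mean at most $e^{-\vartheta^2/2}$. Thus any $Z\sim\mathcal N(1)$, however it depends on $u$, satisfies

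$$\mathbb E|\langle Z,u_t-u_s\rangle|\le\vartheta h(s,t]+\eta. \tag{15}$$

For $-3\le a\le T-1$, let $B_a=(a,a+4]\cap[1,T]$. By (15),

$$\sum_{t\in B_a}Q_t\le\mathbb E\Big\langle\sum_{t\in B_a}\xi_t,u_a\Big\rangle+\sum_{t\in B_a}\big(\vartheta h(a,t]+\eta\big).$$

If $a<0$, the first term on the right is zero. If $a\ge0$, apply (6) at time $a+1$, and then (15), to $Z=|B_a|^{-1/2}\sum_{t\in B_a}\xi_t$. This gives

$$\mathbb E\langle Z,u_a\rangle\le S_{a+1}+Q_{a+1}+\vartheta h_{a+1}+\eta.$$

This upper bound is nonnegative and $|B_a|\le4$, so the first term is at most twice the bound. Each slot lies in exactly four sets $B_a$. Summing over $a$ gives

$$4Q\le2(S+Q+\vartheta H+T\eta)+10\vartheta H+4T\eta,$$

which rearranges to the claim. ∎

**Proof of Theorem 1.** Take $\sigma=1$. Iterating Lemma 2 gives

$$\sum_k\bar\Phi_k\le2(S+Q+\gamma H)+CK(S+\gamma H).$$

Since $S+Q\ge0$, Lemma 3 then yields

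$$\mathcal L(x)\le C(K+1)\mathcal L(u)+C(S+Q).$$

We have $K+1\le C\log(2L)$. The two bounds of Lemma 4, with $\vartheta=\gamma$, give (3).

For the last assertion, note that $H\le nT$ and take $\vartheta=\sqrt{2\log(enT/H)}$. Lemma 4 then gives $Q\le S+7\vartheta H$. Rescaling restores $\sigma$. ∎

**Proof of Corollary 1.** Take the oracle as the benchmark. Then $\mathcal L(u)\le\mathrm{OPT}$ and $\mathrm{ALG}\le\kappa\mathcal L(x)$. The first bound follows from (3), because $n=IJ$ and $W\le I\sqrt{2\log J}$. The second follows from the last assertion of Theorem 1, because $H=2IT/\bar\tau$ and $\gamma H\le\mathrm{OPT}$. ∎

**Proof of Theorem 2.** We use cell loads to reveal subset sums of a hidden vector, in the spirit of the hyperplane constructions in [11], [12].

*The network.* Let $p$ be large and $q=\lfloor p/(20\log(p+1))\rfloor$. There are three hub cells $\mathsf A,\mathsf B,\mathsf O$, each with one resident UE. There are also $p$ chains. Chain $i$ has cells $(i,1),\dots,(i,q)$ and UEs $(i,0),\dots,(i,q)$. Thus $I=p(q+1)+3$ and $J=pq+3$. Every HO costs $2\gamma$.

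Draw $\zeta\in\{0,1\}^p$ and subsets $R_1,\dots,R_q$ of $\{1,\dots,p\}$, uniformly and independently. There are $q$ phases, each of $\lceil\gamma I^2\rceil$ slots. In phase $r$, let cell $(i,q+1)$ mean $\mathsf O$. Let cell $(i,0)$ mean $\mathsf A$ if $i\in R_r$, and $\mathsf B$ otherwise.

The *good* links join each resident to its hub, and UE $(i,l)$ to cells $(i,l)$ and $(i,l+1)$. For $\beta\in\{0,1\}^p$, let $x^r(\beta)$ keep the residents at their hubs and send UE $(i,l)$ to cell $(i,l+1-\beta_i)$. Let $k_j\ge1$ be the load of cell $j$ under $x^r(\zeta)$. During phase $r$, a link to cell $j$ has log-rate $\log k_j$ if it is good, and $\log k_j-1$ otherwise. Then

$$g_t(x)=-\#\{\text{UEs on links that are not good}\}-\sum_jy_j\log(y_j/k_j).$$

The maximum is zero. It is attained exactly when all links used are good and $y=k$. Every other association falls short by at least $2/I$, using Pinsker's inequality when $y\ne k$.

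Unit loads force all UEs of a chain to choose the same direction. So every maximizer has the form $x^r(\beta)$, and the load of $\mathsf A$ gives

$$\sum_{i\in R_r}\beta_i=\sum_{i\in R_r}\zeta_i. \tag{16}$$

*The oracle.* Playing $x^r(\zeta)$ in phase $r$ has no shortfall. It needs at most $I$ initial HOs and at most $p$ in each later phase. Hence $\mathrm{OPT}\le2\gamma(I+pq)\le4\gamma I$.

*An online controller.* Fix its internal randomness. Let $x^r(\beta^r)$ be the first maximizer it visits in phase $r$. If it visits none, take the lexicographically first maximizer instead. In that case its shortfall in the phase is at least $2\gamma I$.

Changing one bit of $\beta$ moves at least $q$ UEs, and $I\ge pq$. In all cases, therefore, the loss in phases $r-1$ and $r$ together is at least $2\gamma q\|\beta^r-\beta^{r-1}\|_1$. By (16), the total loss is at least

$$\gamma q\sum_{r=2}^q\Big|\sum_{i\in R_r}(\zeta_i-\beta_i^{r-1})\Big|. \tag{17}$$

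Given $R_1,\dots,R_{r-1}$, the vector $\beta^{r-1}$ depends on $\zeta$ only through the earlier values of $k_{\mathsf A}$ and $k_{\mathsf B}$. So it takes at most $(p+1)^{2q}\le e^{p/10}$ values. By Hoeffding's inequality, a fixed vector is within Hamming distance $p/4$ of $\zeta$ with probability at most $e^{-p/8}$. A union bound shows that, for large $p$, we have $\|\zeta-\beta^{r-1}\|_1\ge p/4$ with probability at least $1/2$.

The set $R_r$ is independent of $(\zeta,\beta^{r-1})$. On the event above, the inner sum in (17) is conditionally a constant plus half a sum of at least $p/4$ independent uniform signs. By symmetry and Khintchine's inequality, its mean absolute value is $\Omega(\sqrt p)$.

The expected loss is therefore $\Omega(\gamma q^2\sqrt p)=\Omega(\gamma I\sqrt p/\log p)$. Since $p\le I\le p^2$, the theorem follows. ∎
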